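# SECOND ORDER IRREGULAR VALUES IN THE IMAGE SPACE

Claude

*Autonomous unpublished manuscript*

We consider twice differentiable vector maximization problems with inequality constraints and variable right-hand side. Let $p\ge3$ be the total number of objectives and constraints. We estimate the Hausdorff dimension of the set of values taken at local weak efficient points where no Fritz John multiplier makes the Hessian of the Lagrangean negative semidefinite on the kernel of the Jacobian. In any number of variables, this dimension is at most $p-3$ if $p\le5$, at most $p-2$ if $p\le9$, and at most $p-3/2$ in general. The first bound is attained. For every $p\ge6$ the value $p-3$ can be exceeded, with data of any prescribed finite order of smoothness.

## 1. Introduction

In the image space approach of A. Cambini and Martein [8], extended to vector problems by R. Cambini [9], the second order necessary optimality condition says that a cone $K_L+\bar K_Q$ misses the interior of the Paretian cone. A second order rule with a single multiplier holds exactly when a hyperplane separates the two cones. Assumptions which guarantee such a hyperplane are called second order regularity conditions in [9].

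Separation may fail, and then the multiplier has to depend on the direction [5]. The examples of Arutyunov and Anitescu are of this kind (see [1, 4]). Later work has excluded the failure at a given point by means of rank assumptions [2, 4, 15].

Here we ask how large the set of values at which separation fails can be when no regularity condition is imposed. The closest results known to us are genericity theorems. The theorem of Spingarn and Rockafellar [18] relies on Sard's theorem, so the smoothness it requires grows with the number of variables. The results of [6, 11] concern semialgebraic or definable data. For twice differentiable data Sard's theorem is not available, and the Jacobian may vanish at points whose values fill a $(p-1)$-dimensional part of the efficient frontier.

We show that the exceptional values nevertheless have dimension smaller than $p-1$ by a fixed amount. Section 3 proves the bounds $p-3$, $p-2$ and $p-3/2$, for $3\le p\le5$, $p\le9$ and arbitrary $p$ respectively. The value $p-3$ is also the sharp bound for $C^\infty$ data, for every $p\ge3$, so one might expect it to hold in general. Section 4 shows that, with finite smoothness, it fails from $p=6$ on. Section 5 specializes the results to scalar programs. The exact largest dimension for $p\ge6$ is not determined.

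## 2. Preliminary results

For $b\in\mathbb R^m$ consider the problem
$$P_b:\qquad \max f(x),\qquad x\in X,\quad g(x)\ge b,$$
where $X\subseteq\mathbb R^n$ is open and $f:X\to\mathbb R^s$, $g:X\to\mathbb R^m$ are twice differentiable. Put $p=s+m$ and $F=(f,g)$.

Inequalities between vectors, strict or not, are meant in every component, and $\mathbf 1=(1,\dots,1)^T$. We write $\mathcal S_r$ for the symmetric matrices of order $r$ and $\dim_H$ for Hausdorff dimension. The standard facts on $\dim_H$ which we use can be found in [12].

A point $x$ is a *local weak efficient point* of $F$ if no $x'$ in some neighbourhood of $x$ satisfies $F(x')>F(x)$. Every local efficient point of $P_b$ with $g(x)=b$ has this property. Nonbinding constraints are treated in Section 5. We call $x$ *strictly efficient* if $F(x')\ge F(x)$, $x'\in X$, implies $x'=x$.

Let $J_F$ be the Jacobian of $F$ and $H_F$ the vector of its Hessian matrices. As in [9], set
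$$K_L=J_F(x)\mathbb R^n,\qquad \bar K_Q=\{v^TH_F(x)v:\ J_F(x)v=0\}.$$
Expanding $F(x+tv+t^2w/2)$ shows that every local weak efficient point satisfies
$$(K_L+\bar K_Q)\cap\mathbb R^p_{++}=\emptyset.\tag{2.1}$$
By separation [9, Theorem 3.4], the convex hull $\mathrm{Co}(K_L+\bar K_Q)$ misses $\mathbb R^p_{++}$ if and only if there is $\alpha\ge0$, $\alpha\neq0$, such that
$$\alpha^TJ_F(x)=0,\qquad \alpha^T[v^TH_F(x)v]\le0\quad\text{for all }v\in\ker J_F(x).\tag{2.2}$$

**Definition 2.1** A local weak efficient point $x$ is *irregular* if no such $\alpha$ exists. The set of the values of $F$ at irregular points is denoted by $\Sigma(F)$.

The first example, a variant of those discussed in [1, 4], shows that $\Sigma(F)$ may have dimension $p-3$.

**Example 2.1** Identify $\mathbb R^2$ with $\mathbb C$ and let
$$F_j(x)=\tfrac14|x|^2+\operatorname{Re}\big(e^{2\pi ij/3}x^2\big),\qquad j=1,2,3.$$
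Since $\min_jF_j(x)\le-|x|^2/4$, the origin is strictly efficient. It is irregular because $\bar K_Q=2F(\mathbb C)$ and $F(1)+F(i)=\frac12\mathbf 1$.

For any $F$, define
$$F^+(x,w)=(F(x)-w\mathbf 1,\ w),\qquad w\in\mathbb R.\tag{2.3}$$
If $x$ is strictly efficient and irregular for $F$, then so is every $(x,w)$ for $F^+$. Strict efficiency is immediate. For irregularity, if $y>0$ belongs to $\mathrm{Co}(K_L+\bar K_Q)$, then the corresponding cone of $F^+$ contains $(y-\varepsilon\mathbf 1,\varepsilon)$, which is positive for small $\varepsilon>0$.

By iteration we obtain, for each $p\ge3$, a polynomial map whose irregular values contain a $(p-3)$-dimensional subspace.

The second example shows that a general bound below $p-1$ cannot come from the rank of $J_F$. It also shows that there is no such bound for the strict regularity of [9], which requires every Fritz John multiplier to satisfy (2.2).

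**Example 2.2** For each finite $k\ge2$ there is a $C^k$ function $\omega$, on some Euclidean space, whose critical values contain an interval [19]. Let
$$F=\Big(\omega(u_1)+z^2,\ \omega(u_2),\dots,\ \omega(u_{p-1}),\ -z^2-\sum_i\omega(u_i)\Big).$$
The components sum to zero, so every point is efficient. If $z=0$ and all the $u_i$ are critical, then $J_F=0$ and the multiplier $(1,0,\dots,0)$ violates (2.2). The corresponding values form a set of dimension $p-1$.

**Definition 2.2** The *length* of an irregular point $x$ is the least $r$ for which there are $w\in\mathbb R^n$ and $v_1,\dots,v_r\in\ker J_F(x)$ with
$$J_F(x)w+\sum_{i=1}^r v_i^TH_F(x)v_i>0.\tag{2.4}$$

Given these vectors, put $T(S)=\sum_{i,j}S_{ij}\,v_i^TH_F(x)v_j$ for $S\in\mathcal S_r$. The next lemma is the rank reduction argument of Barvinok [3] and Pataki [17].

**Lemma 2.1** The length $r$ of an irregular point satisfies $r\ge2$ and $r(r+1)/2\le p-\dim K_L$.

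*Proof* The first inequality follows from (2.1). If the second fails, then $T(S)\in K_L$ for some $S\ne0$. After multiplication by a real number, the largest eigenvalue of $S$ is $1$, so $I-S=\sum_{l=1}^{r-1}c_lc_l^T$. The left side of (2.4) then equals
$$(J_F(x)w+T(S))+\sum_{l=1}^{r-1}T(c_lc_l^T),$$
which contradicts the minimality of $r$. ♦

**Remark 2.1** At an irregular point $\operatorname{rank}J_F\le p-3$. Hence $\Sigma(F)=\emptyset$ for $p\le2$, and we assume $p\ge3$ in what follows. If $F$ is $C^k$ and $n>p-3$, Federer's form of Sard's theorem [13, 3.4.3] gives
$$\dim_H\Sigma(F)\le p-3+\frac{n-p+3}{k}.$$
This yields $p-3$ for $C^\infty$ data, but it is vacuous for fixed $k$ and large $n$.

We now reduce the problem to a condition on differences of values. Countable decompositions of this type are familiar from the study of singular sets of convex functions [20].

**Lemma 2.2** The values of the irregular points of length $r$ are covered by countably many nonempty bounded sets $E$ with the following property. There are $\kappa>0$ and a linear map $L:\mathcal S_r\to\mathbb R^p$ such that the quadratic map
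$$q(z)=L(cc^T-t^2I),\qquad z=(c,t)\in\mathbb R^{r}\times\mathbb R,$$
satisfies
$$\|y'-y-q(z)\|\ge\kappa\|z\|^2\qquad\text{for all }y,y'\in E\text{ and all }z.\tag{2.5}$$

*Proof* Let $x$ satisfy (2.4) and put $x(c)=x+\sum_i c_iv_i+\|c\|^2w/(2r)$. Then
$$F(x(c))=F(x)+L_0(cc^T)+o(\|c\|^2),\qquad L_0(S)=\tfrac12\Big(T(S)+\frac{\operatorname{tr}S}{r}J_F(x)w\Big),$$
and $L_0(I)>0$. Choose a small rational $\kappa>0$ and a rational linear map $L$ close to $S\mapsto L_0(S)-4\kappa(\operatorname{tr}S)\mathbf 1$, so that
$$L(I)\ge2\kappa\mathbf 1,\qquad L(cc^T)+3\kappa\|c\|^2\mathbf 1\le L_0(cc^T)\quad\text{for all }c.$$
Choose a rational open ball $U\subseteq X$ containing $x$, no point of which has a value $>F(x)$. Finally choose a rational $\varepsilon>0$ such that, for $\|c\|\le\varepsilon$,
$$x(c)\in U,\qquad F(x(c))\ge F(x)+L(cc^T)+2\kappa\|c\|^2\mathbf 1.$$
Group the values $F(x)$ according to $(L,\kappa,U,\varepsilon)$, and divide each group into countably many sets $E$ of diameter at most $\kappa\varepsilon^2$.

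Let $y=F(x)$ and $y'$ belong to $E$, and let $\|z\|\le\varepsilon$. If $\|y'-y-q(z)\|<2\kappa\|z\|^2$, then
$$y'<y+L(cc^T)-t^2L(I)+2\kappa(\|c\|^2+t^2)\mathbf 1\le F(x(c)).$$
This is impossible, because the same ball $U$ was chosen for $y'$. Thus (2.5) holds with $2\kappa$ when $\|z\|\le\varepsilon$.

Taking $y'=y$ and using homogeneity, we get $\|q(z)\|\ge2\kappa\|z\|^2$ for all $z$. Together with the bound on the diameter, this gives (2.5) for $\|z\|>\varepsilon$. ♦

The values of $q$ at the coordinate vectors sum to $L(I)-L(I)=0$. Hence every quadratic form $\xi^Tq$, $\xi\in\mathbb R^p$, has trace zero.

We will also use Calabi's theorem [7].

**Theorem 2.1** If two real quadratic forms in at least three variables have no common nontrivial zero, then some linear combination of them is positive definite.

## 3. Upper bounds for the set of irregular values

Throughout this section $F$ is twice differentiable and $n$ is arbitrary. We begin with the points of length two.

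**Theorem 3.1** The values of the irregular points of length $2$ are covered by countably many Lipschitz graphs over subsets of $(p-3)$-dimensional subspaces. In particular, $\dim_H\Sigma(F)\le p-3$ for $3\le p\le5$, and $\Sigma(F)$ is at most countable for $p=3$.

*Proof* Take $E$ as in Lemma 2.2, with $r=2$. For each $S\in\mathcal S_2$, one of $S,-S$ has a nonpositive smallest eigenvalue, and so it has the form $cc^T-t^2I$. The operator norm of $S$ is then at most $\|c\|^2+t^2$. Exchanging $y$ and $y'$ if necessary, we obtain
$$\|y'-y-L(S)\|\ge\kappa\|S\|\qquad\text{for all }y,y'\in E,\ S\in\mathcal S_2.$$
The case $y=y'$ shows that $L(\mathcal S_2)$ has dimension $3$. Write $y'-y=L(S)+d$ with $d\perp L(\mathcal S_2)$. Then $\|L(S)\|\le\|L\|\,\|d\|/\kappa$, so $E$ is a Lipschitz graph over a subset of $L(\mathcal S_2)^\perp$.

If $p\le5$, every irregular point has length $2$ by Lemma 2.1. ♦

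This bound is attained in Example 2.1. For larger $p$, the set $\Sigma(F)$ still cannot occupy a part of positive measure of a $(p-2)$-dimensional manifold.

**Theorem 3.2** If $M\subset\mathbb R^p$ is a $C^1$ submanifold of dimension $p-2$, then $\Sigma(F)\cap M$ has zero $(p-2)$-dimensional measure.

*Proof* Property (2.5) passes to the closure, so we may assume $E$ closed. If $E\cap M$ has positive measure, it has a density point $y$. Every vector $d$ tangent to $M$ at $y$ is then a limit of vectors $(y_j-y)/\tau_j$, with $y_j\in E$ and $\tau_j\downarrow0$. Applying (2.5) to $\sqrt{\tau_j}\,z$, we get $\|d-q(z)\|\ge\kappa\|z\|^2$.

Hence, if $\xi_1,\xi_2$ span the normal space, the forms $\xi_1^Tq$ and $\xi_2^Tq$ have no common nontrivial zero. They have trace zero and depend on $r+1\ge3$ variables, which contradicts Theorem 2.1. ♦

Theorem 3.2 does not bound the dimension. For this we use the method of positive definite measures, which goes back to Delsarte [10] and to Kamae and Mendès France [14].

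**Lemma 3.1** Let $E$ be nonempty and bounded and satisfy (2.5). Suppose that a random vector $z$ satisfies
$$\operatorname{Re}\mathbb E\,e^{i\xi^Tq(z)}\ge0\quad\text{for all }\xi\in\mathbb R^p,\qquad \Pr(\|z\|^2\le\delta)=O(\delta^\gamma)\quad\text{as }\delta\downarrow0.$$
Then $\dim_HE\le p-\gamma$.

*Proof* For $\delta\le1$ let $E_\delta$ be the open $\delta$-neighbourhood of $E$, with indicator function $u$ and Lebesgue measure $|E_\delta|$. By Plancherel's theorem,
$$\mathbb E\,|E_\delta\cap(E_\delta-q(z))|=(2\pi)^{-p}\int|\hat u(\xi)|^2\operatorname{Re}\mathbb E\,e^{i\xi^Tq(z)}\,d\xi.$$
By (2.5), the intersection is empty unless $\kappa\|z\|^2\le2\delta$. Thus the left side is $O(\delta^\gamma|E_\delta|)$.

The integrand on the right is nonnegative. On a small ball about $0$, independent of $\delta$, it is at least $|E_\delta|^2/2$. Hence $|E_\delta|=O(\delta^\gamma)$, and $E$ can be covered by $O(\delta^{\gamma-p})$ balls of radius $2\delta$. ♦

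We need an exponent $\gamma>1$ which does not depend on $r$. It is provided by the following inequality, in which powers and logarithms take their principal values.

**Lemma 3.2** Let $\lambda_1,\dots,\lambda_\nu$, $\nu\ge4$, be nonzero real numbers with sum zero. Then
$$\operatorname{Re}\int_0^\infty\sigma^{1/2}\prod_{j=1}^\nu(1+i\sigma\lambda_j)^{-1/2}\,d\sigma\ge0.\tag{3.1}$$

*Proof* *Step 1: the path of steepest descent.* For $\zeta=\sigma+i\tau$, $\sigma>0$, put
$$\psi(\zeta)=\tfrac12\sum_j\log(1+i\zeta\lambda_j),\qquad\theta_j=\arg(1+i\zeta\lambda_j)\in(-\pi,\pi).$$
The angle $\theta_j$ has the sign of $\lambda_j$, and $|1+i\zeta\lambda_j|\sin\theta_j=\sigma\lambda_j$. Therefore
$$4\sigma\psi'(\zeta)=A-iB,\qquad A=\sum_j(1-\cos2\theta_j)>0,\qquad B=-\sum_j\sin2\theta_j.$$
For fixed $\sigma$, the function $\operatorname{Im}\psi$ is thus strictly increasing in $\tau$. Its limit is negative at $-\infty$ and positive at $+\infty$. Hence $\sum_j\theta_j=0$ defines a smooth curve $\tau=\tau(\sigma)$.

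For fixed small $\tau\ne0$ and $\sigma\downarrow0$, the condition $\sum_j\lambda_j=0$ gives
$$\sum_j\theta_j=\sigma\tau\sum_j\frac{\lambda_j^2}{1-\tau\lambda_j}+o(\sigma),$$
which has the sign of $\tau$. So the curve starts at the origin.

Along the curve $u=\psi$ is real, has nonzero derivative, and goes from $0$ to $+\infty$. Taking $u$ as parameter, we have
$$\dot\sigma=\frac{4\sigma A}{A^2+B^2},\qquad\dot\tau=\frac{4\sigma B}{A^2+B^2}.$$
Since $|e^{-\psi}|=O(|\zeta|^{-2})$ at infinity, we may move the path of integration to this curve and integrate by parts. The integral in (3.1) becomes $\frac23\int_0^\infty\zeta^{3/2}e^{-u}\,du$.

Let $V=\max(|\tau|-\frac23\sigma,0)^{3/2}$. This is a $C^1$ function of $u$, and $Ve^{-u}$ tends to zero at both ends of the curve. It is therefore enough to prove
$$\dot V-V\le\operatorname{Re}\zeta^{3/2}.\tag{3.2}$$
Changing the signs of all the $\lambda_j$ conjugates the curve, so we may work at a point with $\tau\ge0$. Put $\beta=\tau/\sigma$, $\rho=\sqrt{1+\beta^2}$ and $d=\beta-\frac23$. Then $\operatorname{Re}\zeta^{3/2}=\sigma^{3/2}h(\beta)$, where
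$$h(\beta)=(2-\rho)\sqrt{(\rho+1)/2},\qquad h'(\beta)=-\tfrac32\sqrt{(\rho-1)/2}.$$
If $\beta\le\frac23$, then $V=\dot V=0$ and $h(\beta)>0$. From now on let $\beta>\frac23$.

*Step 2: a lower bound for $A+B$.* On the curve,
$$A+B=\sum_j\chi(2\theta_j),\qquad\chi(t)=1+t-\cos t-\sin t.$$
Since $\cot\theta_j=1/(\sigma\lambda_j)-\beta$, every negative $\theta_j$ exceeds $-\pi/3$. So all the arguments $2\theta_j$ lie in $[-2\pi/3,2\pi]$.

Within this interval, $\chi$ increases on $[-2\pi/3,-\pi/2]$ and on $[0,3\pi/2]$, and decreases elsewhere. Moreover
$$\chi(-2\pi/3)>0=\chi(0),\qquad\chi(\pi)=\pi+2,\qquad\chi(5\pi/4)>2\pi=\chi(2\pi).$$
Thus all the terms $\chi(2\theta_j)$ are nonnegative. A term exceeds $5$ if $\theta_j\ge\pi/2$, and it exceeds $25/4$ if $\theta_j\ge5\pi/8$.

Since $\sum_j(\sigma\lambda_j-\theta_j)=0$, some index satisfies $\sigma\lambda_j\ge\theta_j$. These two numbers have the same sign, so
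$$\beta\le1/\theta_j-\cot\theta_j.$$
The function $1/\theta-\cot\theta$, extended by $0$ at $0$, is increasing on $(-\pi,\pi)$. At $\pi/2$ it equals $2/\pi<\frac23$, and at $5\pi/8$ it equals $8/(5\pi)+\sqrt2-1<1$. Consequently $A+B>5$, and $A+B>25/4$ when $\beta\ge1$.

*Step 3: proof of (3.2).* From $(B-\frac23A)(A+B)\le\frac{25}{24}B^2$ we obtain
$$\dot V=6\sigma^{3/2}\sqrt d\ \frac{B-\frac23A}{A^2+B^2}\le\sigma^{3/2}\sqrt d\ \frac{25}{4(A+B)}.$$
For $\frac23<\beta\le1$ this proves (3.2), because
$$\sqrt d\,(\tfrac54-d)\le\frac{11}{12\sqrt3}<2-\sqrt2\le h(\beta).$$
For $\beta\ge1$ it remains to check that $\sqrt d\,(1-d)\le h(\beta)$.

- If $1\le\beta\le\frac43$, then $h(\beta)\ge h(\frac43)=2/(3\sqrt3)$, which is the maximum of $\sqrt d\,(1-d)$.
- If $\frac43\le\beta\le\frac53$, then $\rho-\beta\le\frac13$, so $h(\beta)\ge2-\rho\ge1-d\ge\sqrt d\,(1-d)$.
- If $\frac53\le\beta\le\sqrt3$, then $\sqrt d\,(1-d)\le0\le h(\beta)$.
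- If $\beta\ge\sqrt3$, then $d\ge\frac{17}{16}$ and $\rho-1\le d-\frac1{16}$. Hence
$$\frac{(3d-1)^2}{d}\ge8d-4\ge\tfrac92\big(d-\tfrac1{16}\big)\ge\tfrac92(\rho-1).$$
This says that the derivative of $\sqrt d\,(1-d)$ is at most $h'$. The inequality therefore persists beyond $\beta=\sqrt3$. ♦

**Theorem 3.3** For every $p\ge3$,
$$\dim_H\Sigma(F)\le p-\tfrac32.$$
If $p\le9$, then $\dim_H\Sigma(F)\le p-2$.

*Proof* By Theorem 3.1 it suffices to consider a set $E$ from Lemma 2.2 with $r\ge3$. Let $G$ be a centred Gaussian vector in $\mathbb R^{r+1}$ with covariance $\frac12I$. If $\lambda_j$ are the eigenvalues of $-\xi^Tq$, then
$$\sum_j\lambda_j=0,\qquad\mathbb E\,e^{i\xi^Tq(G)}=\prod_j(1+i\lambda_j)^{-1/2}.\tag{3.3}$$

Let $R>0$ be independent of $G$, with density proportional to $\sigma^{1/2}/(1+\sigma^2)$, and put $z=\sqrt R\,G$. Then $\mathbb E\,e^{i\xi^Tq(z)}$ is a positive multiple of the integral in (3.1), for the list consisting of $1,1,-1,-1$ and the nonzero $\lambda_j$. Its real part is therefore nonnegative. Furthermore
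$$\Pr(\|z\|^2\le\delta)\le\text{const}\cdot\delta^{3/2}\,\mathbb E\|G\|^{-3},$$
and the expectation is finite because $r+1\ge4$. Lemma 3.1 gives the first bound.

If $p\le9$, then $r=3$ by Lemma 2.1, so there are four eigenvalues. If at most two are positive, then $\sum_j\arctan\lambda_j<\pi$. If three are positive, the negative one exceeds each of them in absolute value, and the same inequality holds. By symmetry $|\sum_j\arctan\lambda_j|<\pi$, so the product in (3.3) has positive real part. Lemma 3.1 now applies with $z=G$ and $\gamma=2$. ♦

## 4. Large sets of irregular values

We now show that the restriction $p\le5$ in Theorem 3.1 is necessary. In view of Theorem 3.2, we look for a fractal set.

The main task is to find three-dimensional sets of arbitrarily large volume, inside a fixed ball of a six-dimensional space, whose differences avoid a given cone. We use two classical devices: Venetian blinds (see [12]) and the zigzags used for laminates (see [16]).

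Let $C\in\mathcal S_3$ have diagonal entries $4$ and off-diagonal entries $-1$. This matrix is positive definite. Writing $[S]$ for the class of $S$ modulo $C$, set
$$Y=(\mathcal S_3/\mathbb RC)\times\mathbb R,\qquad\Gamma_+=\{([vv^T],t):v\in\mathbb R^3,\ t\ge0\},\qquad\Gamma=\Gamma_+\cup(-\Gamma_+).$$
The cone $\Gamma$ is closed, since $[vv^T]\ne0$ for $v\neq0$. The compact group $\mathcal G=\{R:RCR^T=C\}$ acts on $Y$ by $([S],t)\mapsto([RSR^T],t)$ and preserves $\Gamma$. Fix an invariant Euclidean norm on $Y$ for which $e=(0,-1)$ has norm $1$.

Call a quadratic form $v^TNv$ *balanced* if $\operatorname{tr}(NC)=0$. For $\sum_i a_iv_i^2+\sum_{i<j}c_{ij}v_iv_j$ this means $4\sum a_i=\sum c_{ij}$. We identify a balanced form with the linear form $([S],t)\mapsto\operatorname{tr}(NS)$. Every linear form on $Y$ is a balanced form plus a multiple of $t$.

No balanced form is positive definite. By Theorem 2.1, any two linear forms on $Y$ therefore have a common zero in $\Gamma\setminus\{0\}$.

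**Definition 4.1** A subset of $Y$ is *free* if no difference of two distinct points of it lies in $\Gamma$. A *frame* is a triple $\ell=(\ell_1,\ell_2,\ell_3)$ of linear forms with no common zero in $\Gamma\setminus\{0\}$.

By the preceding observation, the forms of a frame are independent. Their common kernel $W(\ell)$ is a free three-dimensional subspace. We denote by $|\ell|$ the square root of their Gram determinant.

**Example 4.1** For $a\in\mathbb R^3_{++}$ consider the balanced forms
$$\varphi_0=v_3(v_1-v_2),\qquad\eta_a=\sum_i a_iv_i^2+4(a_1+a_2+a_3)v_1v_2.$$
Take a point of $\Gamma_+\setminus\{0\}$ at which $\varphi_0=\eta_a+t=0$. Then $v\neq0$ and $\eta_a(v)\le0$, so $v_1v_2<0$. In particular $v_1\ne v_2$, and we conclude that
$$v_3=0,\qquad v_1v_2<0.\tag{4.1}$$
Let $\Phi$ be the set of balanced forms which equal $v_1v_2$ on the plane $v_3=0$. By (4.1), the triple $(\varphi_0,\varphi,\eta_a+t)$ is a frame for every $\varphi\in\Phi$. Two members of $\Phi$ are
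$$\varphi_1=v_1(v_2-v_3),\qquad\varphi_2=v_1v_2+\tfrac14v_3^2.$$

Let $W_0=W(\varphi_0,\varphi_1,\eta_{\mathbf 1}+t)$. In what follows, cubes are closed and three-dimensional, and volume is three-dimensional volume.

**Definition 4.2** A *packing* is a free set consisting of finitely many disjoint cubes, each parallel to an image of $W_0$ under $\mathcal G$.

For a three-dimensional subspace $W$, let $\Theta(W)\in[0,+\infty]$ be the supremum of the numbers $\vartheta\ge0$ with the following property: every neighbourhood in $Y$ of every cube $D$ parallel to $W$ contains a packing of volume at least $\vartheta\operatorname{vol}D$.

For a frame $\ell$, put $\mu(\ell)=|\ell|\,\Theta(W(\ell))$.

Clearly $\Theta(W_0)\ge1$. For every invertible $3\times3$ matrix $N$ and every $R\in\mathcal G$ we have
$$\mu(N\ell)=|\det N|\,\mu(\ell),\qquad\mu(\ell\circ R)=\mu(\ell).\tag{4.2}$$

**Lemma 4.1** Let $\ell_1,\ell_2$ be independent linear forms with common kernel $U$, and let $\ell',\ell''$ be linear forms.

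i) If $0<|\ell''(y)|\le|\ell'(y)|$ for all $y\in U\cap\Gamma_+\setminus\{0\}$, then
$$\mu(\ell_1,\ell_2,\ell')\ge\mu(\ell_1,\ell_2,\ell'').$$

ii) If $\ell'(y)\ell''(y)>0$ for all $y\in U\cap\Gamma_+\setminus\{0\}$, then
$$\mu(\ell_1,\ell_2,\ell'+\ell'')\ge\mu(\ell_1,\ell_2,\ell')+\mu(\ell_1,\ell_2,\ell'').$$

*Proof* The hypotheses extend by symmetry to the nonempty set $U\cap\Gamma\setminus\{0\}$, and all the triples involved are frames. If $\ell',\ell''$ are proportional on $U$, both statements follow from (4.2). Suppose they are independent on $U$.

Below, kernels and norms of forms are taken in $U$, and $\Delta$ is the square root of the Gram determinant of $\ell'|_U,\ell''|_U$. Note that $|(\ell_1,\ell_2,\ell')|$ equals $\|\ell'\|$ times a constant depending only on $\ell_1,\ell_2$.

We use the following substitution rule. Suppose that finitely many disjoint cubes $D_j$ have a free union. For $i\ne j$ the compact set $D_i-D_j$ has positive distance from $\Gamma$. Hence packings chosen in sufficiently small neighbourhoods of the $D_j$ together form a packing.

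i) Consider the set
$$B_\delta=\{y\in U:\ \ell''(y)\in\delta\mathbb Z,\ 0\le\ell'(y)<\delta\}.$$
A difference $d$ of two of its points has either $\ell''(d)=0$ or $|\ell''(d)|>|\ell'(d)|$. So $B_\delta$ is free.

This set consists of strips parallel to $\ker\ell''$, at distance $O(\delta)$ from $\ker\ell'$. Each strip has width $\delta\|\ell''\|/\Delta$, and the strips repeat along $\ker\ell'$ with period $\delta\|\ell'\|/\Delta$.

Let $D\subset\ker\ell'$ be a cube and $\mathcal O$ an open neighbourhood of it. Then
$$\liminf_{\delta\downarrow0}\operatorname{vol}(B_\delta\cap\mathcal O)\ge\frac{\|\ell''\|}{\|\ell'\|}\operatorname{vol}D.$$
Approximate $B_\delta\cap\mathcal O$ from within, in volume, by finitely many disjoint cubes, and apply the substitution rule. This gives $\|\ell'\|\Theta(\ker\ell')\ge\|\ell''\|\Theta(\ker\ell'')$, as required.

ii) Consider the increasing staircase in $\mathbb R^2$ with successive vertices
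$$\dots,\ (0,0),\ (0,\delta),\ (\delta,\delta),\ (\delta,2\delta),\ \dots$$
Let $B_\delta$ now be its inverse image under $(\ell',-\ell''):U\to\mathbb R^2$. A difference $d$ of two points of $B_\delta$ has $\ell'(d)\ell''(d)\le0$, so $B_\delta$ is free.

It lies at distance $O(\delta)$ from $\ker(\ell'+\ell'')$ and repeats along this subspace with period $\delta\|\ell'+\ell''\|/\Delta$. Each period contains a strip parallel to $\ker\ell'$, of width $\delta\|\ell'\|/\Delta$, and a strip parallel to $\ker\ell''$, of width $\delta\|\ell''\|/\Delta$. The argument used in i) gives
$$\|\ell'+\ell''\|\,\Theta(\ker(\ell'+\ell''))\ge\|\ell'\|\,\Theta(\ker\ell')+\|\ell''\|\,\Theta(\ker\ell'').\qquad♦$$

The next lemma is the key step. A zigzag gains volume at the cost of decreasing the parameter $a$ of Example 4.1, and Venetian blinds restore $a$ without loss.

**Lemma 4.2** $\Theta(W_0)=+\infty$.

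*Proof* By (4.1) and Lemma 4.1 i), applied in both directions, the quantity
$$M(a)=\mu(\varphi_0,\varphi,\eta_a+t)$$
does not depend on $\varphi\in\Phi$. We make three choices of $\varphi$.

First take $\varphi=\varphi_2$. Changing $a_3$ adds a multiple of $v_3^2+4v_1v_2=4\varphi_2$ to $\eta_a$. By (4.2), $M(a)$ does not depend on $a_3$.

Next take $\varphi=\varphi_1$. The forms $\varphi_0,\varphi_1$ span the space of the forms $\sum_{i<j}c_{ij}v_iv_j$ with $\sum c_{ij}=0$. A cyclic permutation of the variables belongs to $\mathcal G$ and acts on this space with determinant $1$. Modulo this space it sends $\eta_a$ to $\eta_{a'}$, where $a'$ is the corresponding cyclic permutation of $a$. So $M(a')=M(a)$.

It follows that $M$ is constant on $\mathbb R^3_{++}$. Moreover $M>0$, because $\Theta(W_0)\ge1$.

For the third choice introduce the coordinates
$$w_1=\frac{v_3}2,\qquad w_2=\frac{2v_1+2v_2+v_3}{\sqrt{20}},\qquad w_3=\frac{v_1-v_2}{\sqrt{10}}.$$
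Writing $w=Nv$, we have $NCN^T=I$. Thus the rotations $R_\omega$ of the $(w_1,w_2)$-plane belong to $\mathcal G$. The form
$$\varphi_3=\tfrac54(w_1^2+w_2^2-2w_3^2)$$
belongs to $\Phi$ and is invariant under these rotations. Since $\varphi_0=2\sqrt{10}\,w_1w_3$, we have
$$\varphi_0\circ R_\omega+\varphi_0\circ R_{-\omega}=2\cos\omega\ \varphi_0.$$

Write $\eta=\eta_{\mathbf 1}$. Because $(\varphi_0,\varphi_3,\eta+t)$ is a frame, $\varphi_0$ does not vanish at the points of $\Gamma_+\setminus\{0\}$ where $\varphi_3=\eta+t=0$. By homogeneity and compactness, for small $\omega>0$ the two forms $\varphi_0\circ R_{\pm\omega}$ have positive product at all these points. Lemma 4.1 ii) and (4.2) give
$$2M\cos\omega\ \ge\ \sum_\pm\mu(\varphi_0\circ R_{\pm\omega},\varphi_3,\eta+t)\ =\ \sum_\pm\mu(\varphi_0,\varphi_3,\eta\circ R_{\mp\omega}+t).\tag{4.3}$$

At a common zero $v\ne0$ of $\varphi_0$ and $\varphi_3$ we have $\eta(v)>0$. Otherwise $t=-\eta(v)$ would give a common zero of the frame in $\Gamma_+\setminus\{0\}$. For small $\omega$, therefore, $\eta\circ R_{\pm\omega}\ge\eta/2>0$ at all such $v$.

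By Lemma 4.1 i), each term on the right of (4.3) is at least
$$\mu(\varphi_0,\varphi_3,\tfrac12\eta+t)=M(\tfrac12\mathbf 1)=M.$$
Hence $M\cos\omega\ge M>0$, which forces $M=+\infty$. ♦

**Theorem 4.1** For every $p\ge6$ and every finite $k\ge2$ there are $n$ and a $C^k$ map $F:\mathbb R^n\to\mathbb R^p$ such that the values of $F$ at its strictly efficient irregular points form a set of Hausdorff dimension greater than $p-3$.

*Proof* Construction (2.3) replaces a set $E$ of such values by an injective linear image of $E\times\mathbb R$. So it suffices to treat $p=6$.

*Step 1: the set.* Since $W_0$ is free and $\mathcal G$ acts by isometries, there is $\kappa>0$ such that $\operatorname{dist}(y,\Gamma)\ge\kappa\|y\|$ on all the images of $W_0$. By Lemma 4.2, the ball of radius $\frac12$ about the origin contains a packing of volume greater than $(4/\kappa)^3$.

Place a cubic grid of mesh $\delta$ in each of its cubes, and put $\rho=\kappa\delta/4$. For small $\delta$ we have $\rho<10^{-k}$, and the grid points $y_1,\dots,y_N$ satisfy
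$$N>\rho^{-3},\qquad\operatorname{dist}(y_i-y_j,\Gamma)\ge4\rho\quad(i\ne j).$$
The maps $y\mapsto y_i+\rho y$ send the closed unit ball to disjoint balls contained in it. Their invariant set $E=\{\sum_{j\ge0}\rho^jy_{i_j}\}$ therefore has
$$\dim_HE=\frac{\log N}{\log(1/\rho)}>3.$$
If two expansions first differ at place $j$, their difference has norm at most $2\rho^j$ and distance at least $2\rho^{j+1}$ from $\Gamma$. Thus
$$\operatorname{dist}(d,\Gamma)\ge\rho\|d\|\qquad\text{for all }d\in E-E.\tag{4.4}$$

*Step 2: the order and the quadratic part.* Choose $c>0$ such that $\|([vv^T],t)\|\ge c(\|v\|^2+t)$ whenever $t\ge0$. Then choose $\varepsilon\in(0,\rho)$ with $\varepsilon<\rho(c-\varepsilon)$.

Identify $Y$ with $\mathbb R^6$, keeping the norm of $Y$, by means of a basis whose nonnegative orthant is a thin simplicial cone around $e$. We require that $e>0$ and that
$$\big\|h-\|h\|e\big\|\le\varepsilon\|h\|\qquad\text{for all }h\ge0.\tag{4.5}$$
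Define $Q(v)=([vv^T],0)+\varepsilon\|v\|^2e$.

For $h\ge0$, the vector $Q(v)-h$ lies within $\varepsilon(\|v\|^2+\|h\|)$ of the point $([vv^T],\|h\|)\in\Gamma$. Its norm is at least $(c-\varepsilon)(\|v\|^2+\|h\|)$. By (4.4) and the choice of $\varepsilon$,
$$h\ge0,\quad Q(v)-h\in E-E\quad\Longrightarrow\quad v=0,\quad h=0.\tag{4.6}$$

*Step 3: a flat parametrization of $E$.* This construction is in the manner of Whitney [19]. Let $D$ be the closed unit ball of $\mathbb R^N$, let $e_1,\dots,e_N$ be the coordinate vectors, and put $S_i(u)=e_i/2+u/10$. The balls $S_i(2D)$ are disjoint and lie in the interior of $D$. For a word $I$ in the indices, let $S_I$ be the corresponding composition, and put
$$Z=\bigcap_j\bigcup_{|I|=j}S_I(D).$$

Take a smooth $\chi:\mathbb R^N\to[0,1]$ which equals $1$ on $D$ and is supported in $2D$. Take $\Lambda$ such that $y+\Lambda e>0$ whenever $\|y\|\le1$. Define
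$$\phi=\sum_i\big(y_i+(1-\rho)\Lambda e\big)\,\chi\circ S_i^{-1},\qquad\Psi=-\Lambda e+\sum_{j\ge0}\rho^j\sum_{|I|=j}\phi\circ S_I^{-1}.$$
For fixed $j$ the summands have disjoint supports, so the $j$-th term has $C^k$ norm $O((10^k\rho)^j)$. Hence $\Psi$ is $C^k$. Each term is constant near each point of $Z$, so the first and second derivatives of $\Psi$ vanish on $Z$. Moreover
$$\Psi(S_i(u))=y_i+\rho\Psi(u)\qquad(u\in D),\tag{4.7}$$
so $\Psi$ maps $Z$ bijectively onto $E$.

Outside $\bigcup_iS_i(D)$, the value of $\Psi$ lies on a segment with endpoints $-\Lambda e$ and $y_i-\rho\Lambda e$, for some $i$. For any $y\in E$, both endpoints are strictly less than $y_i+\rho y\in E$. By (4.7), for every $u\notin Z$ the value $\Psi(u)$ is strictly less than some point of $E$.

*Step 4: the problem.* On $\mathbb R^N\times\mathbb R^3$ set
$$F(u,v)=\Psi(u)+Q(v).$$
Let $u_0\in Z$ and suppose that $F(u,v)=F(u_0,0)+h_1$ with $h_1\ge0$. Write $\Psi(u)=y-h_2$, where $y\in E$, $h_2\ge0$, and $h_2>0$ if $u\notin Z$. Then
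$$Q(v)-(h_1+h_2)=\Psi(u_0)-y\in E-E.$$
By (4.6), $v=0$ and $h_1=h_2=0$. So $u\in Z$ and $\Psi(u)=\Psi(u_0)$, whence $u=u_0$. Thus $(u_0,0)$ is strictly efficient.

At this point $J_F=0$ and $\bar K_Q=2Q(\mathbb R^3)$. Writing $C=\sum_{i=1}^3c_ic_i^T$, we find
$$\sum_iQ(c_i)=\varepsilon(\operatorname{tr}C)\,e>0.$$
So the point is irregular. The values of all these points form the set $E$. ♦

**Remark 4.1** By Remark 2.1, the map in Theorem 4.1 cannot be $C^\infty$. Fix a finite $k\ge2$ and let $d(p)$ be the supremum of $\dim_H\Sigma(F)$ over all $C^k$ maps into $\mathbb R^p$, in any number of variables. We have proved that
$$\begin{aligned}&d(p)=p-3&&\text{for }3\le p\le5,\\ &p-3<d(p)\le p-2&&\text{for }6\le p\le9,\\ &p-3<d(p)\le p-\tfrac32&&\text{for }p\ge10.\end{aligned}$$
We do not know the exact value of $d(p)$ for any $p\ge6$.

## 5. The scalar case

Let $s=1$ and $m\ge2$, and allow nonbinding constraints. At a local maximum point $x$ of $P_b$, let $I$ be the set of binding constraints and put $F_I=(f,g_I)$.

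Denote by $\mathcal B$ the set of all $b\in\mathbb R^m$ for which $P_b$ has a local maximum point at which no nonzero $\alpha\ge0$ satisfies (2.2) for $F_I$.

**Theorem 5.1** Let $f$ and $g$ be twice differentiable, in any number of variables. Then:

i) $\dim_H\mathcal B\le m-\frac12$;

ii) $\dim_H\mathcal B\le m-1$ if $m\le8$;

iii) $\dim_H\mathcal B\le m-2$ if $m\le4$, and this bound is attained.

On the other hand, for every $m\ge5$ and every finite $k\ge2$ there are $C^k$ data with $\dim_H\mathcal B>m-2$.

*Proof* Nonbinding constraints remain satisfied near $x$, so a local maximum point is a local weak efficient point of $F_I$. Let $\pi$ delete the first coordinate. Up to the order of the coordinates,
$$\mathcal B\subseteq\bigcup_I\pi(\Sigma(F_I))\times\mathbb R^{m-|I|}.$$
The upper bounds now follow from Remark 2.1 and Theorems 3.1 and 3.3.

For the lower bounds, take the first component of $F$ as the objective. A strictly efficient point $x$ of $F$ is then the unique global maximum point of $P_{g(x)}$. Example 2.1 shows that the bound in iii) is attained.

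For $m=5$ use the map and the set $E$ of Theorem 4.1. Write $d\in E-E$ as $\pm h+d'$, where $h\ge0$ lies on the first axis and $d'$ has first coordinate zero. Since $\mathbb Re\subset\Gamma$, (4.4) and (4.5) give
$$\rho\|d\|\le\varepsilon\|h\|+\|d'\|\le\varepsilon\|d\|+(1+\varepsilon)\|d'\|.$$
As $\varepsilon<\rho$, the projection $\pi$ is bi-Lipschitz on $E$. Hence $\mathcal B\supseteq\pi(E)$ has dimension greater than $3$.

Each application of (2.3) adds one constraint and replaces the projected set by an injective linear image of its product with $\mathbb R$. This gives the result for every $m\ge5$. ♦

## REFERENCES

[1] M. Anitescu, Degenerate nonlinear programming with a quadratic growth condition, SIAM Journal on Optimization 10 (2000) 1116-1135.

[2] A. Baccari and A. Trad, On the classical necessary second-order optimality conditions in the presence of equality and inequality constraints, SIAM Journal on Optimization 15 (2005) 394-408.

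[3] A.I. Barvinok, Problems of distance geometry and convex properties of quadratic maps, Discrete and Computational Geometry 13 (1995) 189-202.

[4] R. Behling, G. Haeser, A. Ramos and D.S. Viana, On a conjecture in second-order optimality conditions, arXiv:1706.07833 (2017).

[5] A. Ben-Tal, Second-order and related extremality conditions in nonlinear programming, Journal of Optimization Theory and Applications 31 (1980) 143-165.

[6] J. Bolte, A. Hochart and E. Pauwels, Qualification conditions in semi-algebraic programming, arXiv:1705.08219 (2017).

[7] E. Calabi, Linear systems of real quadratic forms, Proceedings of the American Mathematical Society 15 (1964) 844-846.

[8] A. Cambini and L. Martein, Second order necessary optimality conditions in the image space: preliminary results, in "Scalar and Vector Optimization in Economic and Financial Problems", edited by E. Castagnoli and G. Giorgi (1995) 27-38.

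[9] R. Cambini, Second order optimality conditions in the image space, Report n. 99, Department of Statistics and Applied Mathematics, University of Pisa, 1996.

[10] P. Delsarte, An algebraic approach to the association schemes of coding theory, Philips Research Reports Supplements 10 (1973).

[11] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Generic minimizing behavior in semi-algebraic optimization, arXiv:1504.07694 (2015).

[12] K. Falconer, Fractal geometry: mathematical foundations and applications, Wiley, 1990.

[13] H. Federer, Geometric measure theory, Springer-Verlag, 1969.

[14] T. Kamae and M. Mendès France, Van der Corput's difference theorem, Israel Journal of Mathematics 31 (1978) 335-342.

[15] W.F. Mascarenhas, A simple canonical form for nonlinear programming problems and its use, Journal of Optimization Theory and Applications 181 (2019) 456-469.

[16] S. Müller, Variational models for microstructure and phase transitions, in "Calculus of Variations and Geometric Evolution Problems", Lecture Notes in Mathematics 1713, Springer-Verlag (1999) 85-210.

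[17] G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Mathematics of Operations Research 23 (1998) 339-358.

[18] J.E. Spingarn and R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, Mathematics of Operations Research 4 (1979) 425-430.

[19] H. Whitney, A function not constant on a connected set of critical points, Duke Mathematical Journal 1 (1935) 514-517.

[20] L. Zajíček, On the differentiation of convex functions in finite and infinite dimensional spaces, Czechoslovak Mathematical Journal 29 (1979) 340-348.
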